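\documentclass{article}
\usepackage[hscale=0.7,vscale=0.75]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{xspace}
\usepackage[square]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\AMNV}{\textsc{AtMost-NValue}\xspace}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\pack}{\mathsf{pack}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{A Simple Quadratic Kernel for \textsc{AtMost-NValue} Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaspers and Szeider (IJCAI'11) proved that the consistency problem for \AMNV
constraints with $k$ holes in the domains reduces in linear time to an
equivalent instance with $O(k^2)$ variables and domain values. Here the
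ordered set of values is part of the input, and domains are given by the
endpoints of their intervals.

\smallskip
We give a short, self-contained proof of this theorem, including the time
bound. The kernel is defined by an explicit formula. One tree traversal assigns
two coordinates to each of $O(k)$ relevant values, and replacing the
coordinates by their ranks places these values on an $O(k)\times O(k)$ grid.
The cells of the grid serve as the values of the kernel. The number of holes
does not increase.
\end{abstract}

\section{Introduction}

Global constraints let a constraint solver treat a recurring modeling pattern
as a single unit. One such pattern asks that a set of variables take at most
$N$ distinct values, for instance because each value stands for a resource that
must be paid for. This is the \AMNV constraint. Deciding its consistency is
NP-complete \citep{BessiereEtal06}, but a greedy algorithm suffices when every
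domain is an interval \citep{Beldiceanu01}. \citet{BessiereEtal08} measured the
distance from this easy case by the total number $k$ of \emph{holes} in the
domains, and showed that the problem is fixed-parameter tractable in~$k$.

\citet{GaspersSzeider11} then proved that linear-time preprocessing can shrink
any instance to a \emph{kernel} with $O(k^2)$ variables and values. Their
algorithm applies three reduction rules exhaustively, scans the intervals while
maintaining a relation between ``leaders'' and ``followers'', merges followers,
and applies the rules again. Both directions of the correctness of merging need
their own arguments. The size bound rests on a further case analysis, and the
linear running time needs a tailored implementation, whose formal analysis is
omitted in that paper. The journal version \citep{GaspersSzeider14} has a
detailed proof in an appendix, and \citet{FominEtal12} apply the theorem to
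transversals of multiple intervals. We know of no other proof.

\paragraph{Results}
We reprove the theorem of Gaspers and Szeider, in their input model, by a
direct construction (Theorem~\ref{thm:kernel}). The hole-free domains are
replaced, all at once, by all intervals of one fixed length $w\le 4k+2$ on fewer
than $w^2$ values. The other domains are either dropped or carried over by an
order-preserving map on their endpoints. No rule is iterated and no merging of
followers takes place. Correctness comes from one telescoping sum, the size
bound is the area of a grid, and the computation consists of a depth-first
search and a few array scans.

\paragraph{Related Work}
The distinction between required and optional intervals is due to
\citet{GaspersSzeider11}, and Step~2 below is a special case of their rule
Red-$\subseteq$. Our main tool is borrowed from work on distances in interval
graphs, where one arranges the greedy steps in a tree and reads off distances
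from levels and a traversal order
\citep{ChenEtal98,GavoillePaul08,HeEtal20}. Lemmas~\ref{lem:order}
and~\ref{lem:formula} adapt this idea to disjoint intervals; in particular,
Lemma~\ref{lem:order} corresponds to Lemma~7 in the arXiv version of
\citet{HeEtal20}. Passing to intervals of equal length goes back to
\citet{Roberts69}, and \citet{CorneilEtal95} build unit interval models from
levels and traversal numbers. What we add is that both coordinates can be
compressed to $O(k)$ ranks while the optimum shifts by a known amount. All
facts that we use are proved below.

\section{Formal Background}

\paragraph{Kernels}
A \emph{kernelization} is a polynomial-time algorithm that maps each instance
of a parameterized problem to an instance with the same answer, the
\emph{kernel}, whose size and parameter are bounded by a function of the
original parameter. Running times refer to a random access machine with
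unit-cost arithmetic on the numbers in the input.

\paragraph{Intervals}
For integers $l\le r$, the \emph{interval} $[l,r]$ is the set $\{l,\dots,r\}$.
It lies \emph{between} $a$ and $b$ if $a<l$ and $r<b$. For a finite family $\F$
of intervals, $\hit(\F)$ is the minimum size of a set that meets every member
of $\F$. A \emph{packing} is a subfamily of pairwise disjoint members, and
$\pack(\F)$ is the maximum size of a packing. We need the classical identity,
usually attributed to Gallai,
\begin{equation}\label{eq:gallai}
  \hit(\F)=\pack(\F).
\end{equation}
Here ``$\ge$'' is clear. For ``$\le$'', pick a member with the smallest right
endpoint $r$, delete all members that contain $r$, and repeat. Each round
leaves only members that start after $r$. So the picked members form a packing,
and their right endpoints hit all of $\F$.

We write $\ind{A}$ for the number that is $1$ if the statement $A$ holds and
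$0$ otherwise.

\section{AtMost-NValue Constraints}

An instance $\I=(X,D,\dom,N)$ of the Consistency problem has a set $X$ of $n$
variables, an ordered set of values $D=\{1,\dots,m\}$, a non-empty domain
$\dom(x)\subseteq D$ for each $x\in X$, and an integer $N$. A \emph{solution}
is a set of at most $N$ values that meets every domain, and $\I$ is
\emph{consistent} if it has a solution.

The \emph{intervals of} $x$ are the maximal intervals contained in $\dom(x)$.
A variable with $j+1$ intervals has $j$ \emph{holes}, and the parameter $k$ is
the total number of holes. As in \citet{GaspersSzeider11}, each domain is given
by listing the endpoints of its intervals, and the input size is
$|\I|=n+m+k$.\footnote{If $D$ is not supplied, it can be obtained by sorting
the endpoints. As in the original theorem, this is not counted in the linear
time bound.}

A variable without holes is \emph{required}, and so is its interval. All other
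variables and their intervals are \emph{optional}. Since $j+1\le 2j$ for
$j\ge1$, there are at most $2k$ optional intervals.

\subsection{Kernelization Algorithm}

The algorithm constructs an instance $\I'=(X',D',\dom',N')$ in four steps.

\begin{description}
\item[Step 1 (Tree).]
For $v\in\{0,\dots,m\}$, let
\[
  f(v)=\min\bigl(\{\,r : [l,r]\text{ is required and } l>v\,\}\cup\{m+1\}\bigr).
\]
The function $f$ is non-decreasing and $f(v)>v$. Making $f(v)$ the parent of
$v$ therefore defines a tree on $\{0,\dots,m+1\}$ with root $m+1$. Let $d(v)$
be the depth of $v$, and let $\pi(v)$ be the preorder number of $v$ in the
depth-first search that visits children in increasing order.

\item[Step 2 (Removal).]
Remove every optional variable that has an interval $[l,r]$ with
$d(l)\ge d(r)+2$.

\item[Step 3 (Grid).]
Let $E$ consist of $0$, $m+1$, and the endpoints of the remaining optional
intervals. Put $w=|E|$, so that $w\le 4k+2$. For $a\in E$, define
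\begin{align*}
  \row(a)&=|\{\,d(e) : e\in E,\ d(e)>d(a)\,\}|,\\
  \col(a)&=|\{\,e\in E : \pi(e)<\pi(a)\,\}|,\\
  p(a)&=w\cdot\row(a)+\col(a).
\end{align*}
Note that $\row$ counts \emph{distinct} depths. Both $\row(a)$ and $\col(a)$
lie in $[0,w-1]$, so $p(a)$ numbers a cell of a $w\times w$ grid. We shall see
that $p$ is strictly increasing.

\item[Step 4 (Output).]
Let $D'$ be the set of integers strictly between $p(0)$ and $p(m+1)$. Replace
the required variables by new ones, one for each \emph{window}, that is, for
each interval of exactly $w$ values of $D'$. Keep the remaining optional
variables, and replace each of their intervals $[l,r]$ by its \emph{image}
$[p(l),p(r)]$. Finally, set $N'=N-\Delta$, where
\[
  \Delta=h(0)-h(m+1)\qquad\text{and}\qquad h(a)=d(a)+\row(a).
\]
\end{description}

\noindent
For an example, take $m=12$, $N=4$, the required intervals
\[
[1,2],\ [2,4],\ [4,5],\ [5,7],\ [7,8],\ [8,10],\ [10,11],\ [11,12],
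\]
and one optional variable $x$ with domain $\{1\}\cup[11,12]$.
Fig.~\ref{fig:example} shows the tree and the coordinates; here $w=5$ and
$\Delta=3$. The output has the values $3,\dots,9$, the windows $[3,7]$,
$[4,8]$, $[5,9]$, the domain $\dom'(x)=\{4\}\cup[6,8]$, and $N'=1$. The input
has the solution $\{2,5,8,11\}$, and the output has the solution $\{6\}$.

\begin{figure}[ht]
\centering
\begin{minipage}[c]{0.56\textwidth}
\centering
\begin{tikzpicture}[xscale=1.3,yscale=0.9,
  vtx/.style={circle,draw,inner sep=0pt,minimum size=5.5mm,font=\small}]
  \foreach \n/\x/\y in {2/1/2,3/1/1,4/1/0,5/2/2,6/2/1,7/2/0,8/3/2,9/3/1,10/3/0}
    \node[vtx] (v\n) at (\x,\y) {\n};
  \foreach \n/\x/\y in {0/0/2,1/0/0,11/4/2,12/4/0,13/5/1}
    \node[vtx,fill=black!20] (v\n) at (\x,\y) {\n};
  \foreach \s/\t in {0/2,1/4,2/5,3/5,4/7,5/8,6/8,7/10,8/11,9/11,10/12,11/13,12/13}
    \draw[->] (v\s) -- (v\t);
\end{tikzpicture}
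\end{minipage}\hfill
\begin{minipage}[c]{0.42\textwidth}
\centering
$\begin{array}{c|rrrrr}
a       & 0 & 1  & 11 & 12 & 13\\ \hline
d(a)    & 5 & 5  & 1  & 1  & 0\\
\pi(a)  & 5 & 13 & 1  & 9  & 0\\
\row(a) & 0 & 0  & 1  & 1  & 2\\
\col(a) & 2 & 4  & 1  & 3  & 0\\
p(a)    & 2 & 4  & 6  & 8  & 10
\end{array}$
\end{minipage}
\caption{\label{fig:example}The tree of the example, with arcs from $v$ to
$f(v)$ and with $E$ shaded, and the coordinates of the elements of $E$.}
\end{figure}

\subsection{Correctness and Kernel Size}

We first show that the order of the values can be read off the tree.

\begin{lemma}\label{lem:order}
If $0\le u<v\le m+1$, then either $d(u)>d(v)$, or $d(u)=d(v)$ and
$\pi(u)<\pi(v)$.
\end{lemma}
\begin{proof}
We use induction on $d(v)$. The statement is clear if $v$ is the root.
Otherwise $f(u)\le f(v)$. If $f(u)=f(v)$, then $u$ and $v$ are siblings and $u$
is visited first. If $f(u)<f(v)$, then by induction either $f(u)$ is deeper
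than $f(v)$, or they have equal depth and the whole subtree of $f(u)$ is visited
before that of $f(v)$. In both cases the statement follows for their children
$u$ and $v$.
\end{proof}

\noindent
For $0\le a<b\le m+1$, let $\nu(a,b)$ be the maximum number of pairwise
disjoint required intervals of $\I$ between $a$ and $b$.

\begin{lemma}\label{lem:formula}
$\nu(a,b)=d(a)-d(b)-\ind{\pi(a)>\pi(b)}$.
\end{lemma}
\begin{proof}
Let $a=a_0<a_1<a_2<\cdots$ be the path from $a$ to the root. Then $\nu(a,b)$ is
the number of indices $i\ge1$ with $a_i<b$. Indeed, each such $a_i$ is the
right endpoint of a required interval that starts after $a_{i-1}$, and these
intervals are disjoint. Conversely, in any packing of required intervals
between $a$ and $b$, the $i$-th interval from the left starts after $a_{i-1}$
and hence ends at or after $a_i$, by induction on $i$.

By Lemma~\ref{lem:order} we have $d(a)\ge d(b)$, so the path has a node $c$ of
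depth $d(b)$. By the same lemma, the $d(a)-d(b)$ nodes that precede $c$ on the
path are smaller than $b$, and those that follow $c$ are larger than $b$. As
$a_0$ is not counted, we get $\nu(a,b)=d(a)-d(b)-\ind{c\ge b}$.

If $c<b$, then the subtree of $c$, which contains $a$, is visited before $b$,
so $\pi(a)<\pi(b)$. If $c\ge b$, then $\pi(a)\ge\pi(c)\ge\pi(b)$, so
$\pi(a)>\pi(b)$ because $a\ne b$.
\end{proof}

\noindent
The two lemmas have the following consequences for Steps~2 and~3.

\emph{Step~2 preserves the set of solutions.} If $d(l)\ge d(r)+2$, then
$\nu(l,r)\ge1$. So $[l,r]$ contains a required interval, and every set that
meets all required intervals also meets the removed domain. From now on, $\I$
denotes the instance after Step~2.

\emph{The map $p$ is strictly increasing.} For $a<b$ in $E$,
Lemma~\ref{lem:order} gives either $\row(a)<\row(b)$, or $\row(a)=\row(b)$ and
$\col(a)<\col(b)$. In particular, all images are intervals of $D'$, and two
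optional intervals are disjoint if and only if their images are.

\emph{The function $h$ agrees at the two ends of each optional interval
$[l,r]$ of $\I$.} By Lemma~\ref{lem:order} and Step~2, the difference
$d(l)-d(r)$ is $0$ or $1$. In both cases it equals $\row(r)-\row(l)$, so
\begin{equation}\label{eq:ends}
  h(l)=h(r).
\end{equation}

For $a<b$ in $E$, let $\nu'(a,b)$ be the maximum number of pairwise disjoint
windows between $p(a)$ and $p(b)$.

\begin{lemma}\label{lem:gap}
For all $a<b$ in $E$, we have $\nu(a,b)-\nu'(a,b)=h(a)-h(b)$.
\end{lemma}
\begin{proof}
There are $p(b)-p(a)-1$ values strictly between $p(a)$ and $p(b)$. Since
$\col(a)$ and $\col(b)$ are distinct numbers in $[0,w-1]$,
\[
  \nu'(a,b)=\left\lfloor\frac{p(b)-p(a)-1}{w}\right\rfloor
  =\row(b)-\row(a)-\ind{\col(a)>\col(b)}.
\]
Subtract this from the formula of Lemma~\ref{lem:formula}. The two indicators
cancel, because $\col$ and $\pi$ order $E$ in the same way.
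\end{proof}

\begin{lemma}\label{lem:equiv}
$\I$ is consistent if and only if $\I'$ is consistent.
\end{lemma}
\begin{proof}
A \emph{choice} selects one interval of each optional variable of $\I$. For a
given choice, let $\F$ consist of the selected and the required intervals of
$\I$, and let $\F'$ consist of the images of the selected intervals and the
windows. Then $\I$ is consistent if and only if $\hit(\F)\le N$ for some
choice, and $\I'$ is consistent if and only if $\hit(\F')\le N-\Delta$ for some
choice. By~\eqref{eq:gallai}, it suffices to prove
$\pack(\F)-\pack(\F')=\Delta$ for every choice.

Let $P$ be a packing of selected intervals, say
$[l_1,r_1],\dots,[l_t,r_t]$ from left to right, where $t\ge0$. Put $r_0=0$ and
$l_{t+1}=m+1$. The largest packings obtained by adding required intervals to
$P$, and by adding windows to the images of $P$, have the sizes
\[
  t+\sum_{i=0}^{t}\nu(r_i,l_{i+1})
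  \qquad\text{and}\qquad
  t+\sum_{i=0}^{t}\nu'(r_i,l_{i+1}),
\]
respectively. By Lemma~\ref{lem:gap} and~\eqref{eq:ends}, their difference is
\[
  \sum_{i=0}^{t}\bigl(h(r_i)-h(l_{i+1})\bigr)=h(0)-h(m+1)=\Delta .
\]
The maxima of the two sizes over all $P$ are $\pack(\F)$ and $\pack(\F')$, so
these also differ by $\Delta$.
\end{proof}

\noindent
Only the bounds on size and time remain.

\begin{theorem}\label{thm:kernel}
Every instance $\I$ of the Consistency problem for \AMNV constraints with $k$
holes can be reduced in time $O(|\I|)$ to a kernel with at most $(4k+2)^2+k$
variables, at most $(4k+2)^2$ domain values, and at most $k$ holes.
\end{theorem}
\begin{proof}
If $n+m\le k^2$, we keep $\I$, which already satisfies the bounds. Otherwise we
construct $\I'$, which is equivalent to $\I$ by Lemma~\ref{lem:equiv}. It has
fewer than $w^2\le(4k+2)^2$ values, fewer than $w^2$ windows, and at most $k$
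other variables. Each of the latter has a domain that is a union of as many
intervals as before, so $\I'$ has at most $k$ holes.

In either case we also bound the integer $N$ or $N'$ in the output. If it
exceeds the number of values, we lower it to that number. If it is negative, we
return instead the inconsistent instance with one variable, one value, and
bound $0$.

To compute $f$, record for each $l\in D$ the smallest right endpoint of a
required interval that starts at $l$, and take suffix minima. One depth-first
search gives $d$ and $\pi$. Step~2 takes constant time per optional interval.
We obtain $\col$ by scanning the nodes in preorder. By Lemma~\ref{lem:order},
we obtain $\row$ by scanning $E$ in increasing order and incrementing a counter
whenever the depth drops. All this takes time $O(|\I|)$. Writing down $\I'$,
with adjacent images in a domain joined and the values renumbered from $1$,
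takes time $O(k^2+1)$. This is $O(|\I|)$ because $k^2<n+m$.
\end{proof}

\noindent
\emph{Remark:} The proof of Lemma~\ref{lem:equiv} also shows how to recover a
solution. A solution of $\I'$ meets an image of an interval of each optional
variable, and so determines a choice. The greedy procedure that
proves~\eqref{eq:gallai}, applied to the family $\F$ of this choice, returns a
solution of $\I$.

\section{Conclusion}

We have derived the linear-time quadratic kernel of \citet{GaspersSzeider11}
from a formula for the number of disjoint intervals between two values. The
formula involves two coordinates, and each of them can be compressed to $O(k)$
ranks.

The construction also shows where the quadratic size comes from. Apart from the
windows, which are determined by $w$, $p(0)$ and $p(m+1)$, the instance $\I'$
consists of at most $2k$ intervals and one bound. Once the bound is truncated
as above, $\I'$ can thus be encoded in $O(k\log k)$ bits for $k\ge2$. This
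encoding is not itself an \AMNV instance, and we leave open whether there is a
kernel with $O(k)$ variables and values.

\end{document}
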